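\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{\operatorname{tr}\operatorname{Cov}}
\begin{document}

\title{Strong Converses for the Sum Capacity and Some Capacity Regions of Degraded Multiple-Access Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the $K$-user multiple-access wiretap channel (MAC-WT) supports higher rates when an error probability $\eps$ and a normalized variational-distance leakage $\delta$ are tolerated. We treat degraded memoryless channels, either discrete or scalar Gaussian with per-codeword power constraints. For every such channel we prove an exponential strong converse for the sum rate: above the secrecy sum capacity, error and leakage add up to at least $1-e^{-cn}$. We prove the same for the entire capacity region in two cases. One is the Gaussian channel in which every user has signal-to-noise ratio at least $1+1/P$, where $P$ is the total signal-to-noise ratio. The other is the discrete channel with an invertible main channel. We also find a second threshold, which has no counterpart for one sender. The Gaussian sum capacity jumps at $\eps+\delta=1$, but it reaches the sum capacity without secrecy if and only if $(1-\eps)^{1/K}+(1-\delta)^{1/K}\le1$. For two users, a noiseless main channel and any discrete memoryless eavesdropper, we determine the capacity region for all $\eps,\delta<1$.
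\end{abstract}

\section{Introduction}

In the multiple access wiretap channel, independent senders address one receiver while an eavesdropper listens. The model extends that of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. Tekin and Yener \cite{TY} found an achievable region and the secrecy sum capacity of the degraded Gaussian channel, and Ekrem and Ulukus \cite{EU} gave further outer bounds. Strong secrecy was obtained from the resolvability theory of Steinberg \cite{Steinberg} in \cite{YA}, \cite{Frey}. Athanasakos and Kalouptsidis \cite{AK} studied the problem with information-spectrum methods \cite{Han} and measured leakage by the variational distance. In all these works the error and the leakage are required to vanish.

The spectral approach of \cite{AK} raises the opposite question. If a code may fail or leak with a fixed probability, can it be faster? For one sender the answer is known. Tan and Bloch \cite{TB} treated degraded channels with vanishing leakage. Hayashi, Tyagi and Watanabe \cite{HTW} showed for these channels that nothing is gained while $\eps+\delta<1$, and that secrecy costs nothing once $\eps+\delta\ge1$. Tyagi and Watanabe \cite{TW} removed degradedness, and exponents were recently obtained in \cite{CHT}. Without secrecy, the strong converse for several senders is due to Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede}, and in the Gaussian case to Fong and Tan \cite{FT}; see also \cite{Kosut}, \cite{HY}. We know of no corresponding theorem for the MAC-WT, apart from the bound obtained by letting the senders cooperate.

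In this paper, we prove exponential strong converses for degraded memoryless MAC-WTs. They cover the sum rate of all discrete and scalar Gaussian channels, and the whole region under the additional conditions of Theorems 1 and 2. The main difficulty is that conditioning on the success of a code makes the senders dependent. Classical wringing \cite{Dueck}, \cite{Ahlswede} restores independence letter by letter. This suffices for our discrete results, but the partial sum rates of the Gaussian channel involve the entropies of whole blocks. We therefore prove a wringing lemma that decorrelates all bounded Hilbert-space-valued functions of the codewords, and an entropy inequality that tolerates the remaining dependence. We also show that the single threshold of \cite{HTW} splits into two, because independent senders cannot agree on when to stay silent. We do not settle the strong converse for arbitrary MAC-WTs.

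Section II gives the model. Section III states the results and proves them, starting from the reliability and secrecy analysis of an arbitrary code. Section IV lists what remains open.

\textit{Notation:} Bold letters denote vectors of length $n$, and $|\cdot|$ is the Euclidean norm. Logarithms are natural and $C(x)=\frac12\log(1+x)$. For $S\subseteq\cK=\{1,\dots,K\}$ we write $X_S=(X_k)_{k\in S}$, $X=X_\cK$ and $R_S=\sum_{k\in S}R_k$. The total correlation of a law $q$ of the $K$ inputs is $T(q)=D(q\|q_1\times\dots\times q_K)$. It satisfies $T(q)\le D(q\|p)$ for every product law $p$. The letter $c$ denotes positive constants that do not depend on $n$ or on the code.

\section{Channel model and coding scheme}

There are $K\ge2$ users. A code of length $n$ consists of:
\begin{itemize}
\item message sets $\cM_k$, carrying independent uniform messages $M_k$;
\item stochastic encoders $M_k\mapsto\bX_k$, which use independent private randomness;
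\item a decoder that estimates $M=(M_1,\dots,M_K)$ from the receiver's output $\bY$.
\end{itemize}
Unlike \cite{AK}, we do not require the decoder to recover the private randomness. This only strengthens the converses. Let $P_e$ be the average error probability and $\bZ$ the eavesdropper's output. As in \cite{AK}, the leakage is
\[
\cL=V(p_{M\bZ},p_Mp_\bZ),\qquad V(p,q)=2\sup_{\mathcal A}|p(\mathcal A)-q(\mathcal A)|.
\]

Let $\eps,\delta\in[0,1)$. A tuple $R\ge0$ is \emph{$(\eps,\delta)$-achievable} if some sequence of codes satisfies
\[
\liminf\tfrac1n\log|\cM_k|\ge R_k\ \ (k\in\cK),\qquad \limsup P_e\le\eps,\qquad \limsup\tfrac12\cL\le\delta .
\]
These tuples form a region $\cR(\eps,\delta)$, which is closed by a diagonal argument. The supremum of $R_\cK$ over it is $C_\Sigma(\eps,\delta)$. We say that the \emph{exponential strong converse holds at $R$} if there is $c>0$ such that, for all large $n$, every code with $|\cM_k|\ge e^{nR_k}$ for all $k$ satisfies
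\[
P_e+\tfrac12\cL\ge1-e^{-cn}.
\]

The channel is \emph{degraded} if $X-Y-Z$ is a Markov chain. Since $P_e$ and $\cL$ depend only on the marginal channels, this covers stochastic degradedness too. We consider two memoryless models.

A \emph{discrete} channel has finite alphabets and a transition law $w(y,z|x)$. Its main channel is \emph{invertible} if $(Y,X_{S^c})$ determines $X_S$ for every proper subset $S$ of $\cK$. Examples are the two-user adder channels and the noiseless channel $Y=X$. For the latter, every eavesdropper is degraded.

The \emph{Gaussian} channel is
\[
\bY=\sum_{k}\bX_k+\bN_1,\qquad \bZ=\bY+\bN_2,\qquad |\bX_k|^2\le nP_k\ \text{ almost surely}.
\]
Here $P_k>0$, and the noises are independent and white, with variances $1$ and $\sigma^2-1>0$. We put $\bN=\bN_1+\bN_2$, $P_S=\sum_{k\in S}P_k$ and $P=P_\cK$.

\section{Strong converse for the MAC-WT channel}

\subsection{Information-spectrum theory}

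We use the information densities
\[
i(X;Y)=\log\frac{p(Y|X)}{p(Y)},\qquad i(X;Y|Z)=\log\frac{p(Y|X,Z)}{p(Y|Z)},
\]
understood as Radon--Nikodym derivatives. They obey the chain rule. Each of them satisfies $E[e^{-i}]\le1$, and hence
\begin{equation}\label{pos}
\Pr\{i<-n\gamma\}\le e^{-n\gamma}\qquad(\gamma>0).
\end{equation}
The rate region of \cite{AK} compares two spectra. Our converses are governed by the spectrum of the difference
\[
j_S=i(\bX_S;\bY|\bX_{S^c})-i(\bX_S;\bZ),\qquad\emptyset\ne S\subseteq\cK .
\]
The main results are the following.

\medskip\noindent\textbf{Theorem 1:} Consider a degraded discrete channel. Let $\cR_D$ be the set of $R\ge0$ such that
\[
R_S\le H(X_S|Z,U)\ \text{ for all }S,\qquad R_\cK\le I(X;Y|Z,U),
\]
for some finite time-sharing variable $U$ and inputs that are independent given $U$. The exponential strong converse holds at every $R\notin\cR_D$. If $\eps+\delta<1$, then
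\[
C_\Sigma(\eps,\delta)=\max_{p_{X_1}\cdots p_{X_K}}\big[I(X;Y)-I(X;Z)\big].
\]
If in addition the main channel is invertible, then $\cR(\eps,\delta)=\cR_D$.

\medskip
For the Gaussian channel, put
\[
F(S)=C(P_S)-C\Big(\frac{P_S}{\sigma^2+P_{S^c}}\Big),\qquad \cR_G=\{R\ge0:\ R_S\le F(S)\text{ for all }S\}.
\]
This is the achievable region of \cite{TY}. It is also what the formula of \cite{AK} gives for Gaussian inputs.

\medskip\noindent\textbf{Theorem 2:} Consider the Gaussian channel.
\begin{enumerate}
\item[(a)] Suppose that every nonempty proper subset $S$ satisfies either $P_S\ge\sigma^2-1$ or
\begin{equation}\label{cond}
\sigma^2P_S\,(P_{S^c}+\sigma^2-1)\ge(1+P_S)(P_{S^c}+\sigma^2).
\end{equation}
This holds for every $\sigma^2>1$ if $\min_kP_k\ge1+1/P$. Then the exponential strong converse holds at every $R\notin\cR_G$, and $\cR(\eps,\delta)=\cR_G$ whenever $\eps+\delta<1$.
\item[(b)] For all powers, the exponential strong converse holds whenever $R_\cK>C(P)-C(P/\sigma^2)$. Moreover,
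\[
C(P)-C(P/\sigma^2)\le C_\Sigma(\eps,\delta)\le C(P).
\]
Equality holds on the left if and only if $\eps+\delta<1$. Equality holds on the right if and only if
\begin{equation}\label{second}
(1-\eps)^{1/K}+(1-\delta)^{1/K}\le1 .
\end{equation}
\end{enumerate}

\medskip\noindent\textbf{Theorem 3:} Consider a discrete channel with $K=2$, $Y=(X_1,X_2)$ and any eavesdropper. Let $b_k=\log|\mathcal X_k|$ and $H_k=\max_{p_{X_1}p_{X_2}}H(X_k|Z)$. Then
\[
\cR(\eps,\delta)=
\begin{cases}
\cR_D,&\eps+\delta<1,\\
\big([0,b_1]\times[0,H_2]\big)\cup\big([0,H_1]\times[0,b_2]\big),&\eps+\delta\ge1\text{ and }\sqrt{1-\eps}+\sqrt{1-\delta}>1,\\
[0,b_1]\times[0,b_2],&\sqrt{1-\eps}+\sqrt{1-\delta}\le1 .
\end{cases}
\]

\noindent\textit{Remark:} For two users of equal power, Theorem 2(a) applies at all signal-to-noise ratios of at least $1.4$ dB. The single-sender theorems do not yield even the sum-rate statements, since cooperating senders would have received power $(\sum_k\sqrt{P_k})^2$ instead of $P$.

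\medskip
The proofs have three stages. We first show that a code with $P_e+\cL/2<1$ forces $j_S$ to be large with some probability, and we record the matching direct part. We then bound the upper tail of $j_S$ for arbitrary independent inputs. Last, we treat $\eps+\delta\ge1$.

A sequence of events is called \emph{substantial} if its probability is at least $e^{-o(n)}$ along some sequence of block lengths. We always restrict attention to those lengths.

\subsection{Reliability and secrecy analysis}

Fix a code and $\gamma>0$. Let $\cD$ be the event of correct decoding, and let
\[
\cH=\{i(M_S;\bZ)\le n\gamma\text{ for all }S\},\qquad |\cM_S|=\prod_{k\in S}|\cM_k|.
\]

\noindent\textbf{Lemma 1:} For every channel and every nonempty $S$,
\begin{gather}
\Pr\{\cD,\ i(M_S;\bY|\bX_{S^c})<\log|\cM_S|-n\gamma\}\le e^{-n\gamma},\label{rel}\\
\Pr\{\cH\}\ge1-\tfrac12\cL-2^Ke^{-n\gamma}.\label{sec}
\end{gather}
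If $\bX_S-(\bY,\bX_{S^c})-\bZ$ is a Markov chain, then
\begin{equation}\label{chain}
j_S=i(M_S;\bY|\bX_{S^c})-i(M_S;\bZ)+i(\bX_S;\bY,\bX_{S^c}|\bZ,M_S).
\end{equation}
Consequently, with $S$ ranging over the sets that have this Markov property,
\begin{equation}\label{spec}
\Pr\{j_S\ge\log|\cM_S|-3n\gamma\text{ for all }S\}\ge1-P_e-\tfrac12\cL-3\cdot2^Ke^{-n\gamma}.
\end{equation}

\begin{proof}
Since $M_S$ is independent of $\bX_{S^c}$, the density in (\ref{rel}) equals $\log|\cM_S|+\log p(M_S|\bY,\bX_{S^c})$. Given $(\bY,\bX_{S^c})$, the event in (\ref{rel}) requires $M_S$ to take one prescribed value whose conditional probability is below $e^{-n\gamma}$. This proves (\ref{rel}).

Under $p_Mp_\bZ$, each set $\{i(M_S;\bZ)>n\gamma\}$ has probability at most $e^{-n\gamma}$. Passing to $p_{M\bZ}$ increases the probability of their union by at most $\cL/2$. This proves (\ref{sec}).

Write $O=(\bY,\bX_{S^c})$, so that $M_S-\bX_S-O-\bZ$ is a Markov chain. By independence of the users and the chain rule, $j_S$ minus the first two terms on the right of (\ref{chain}) equals
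\[
i(\bX_S;O|M_S)-i(\bX_S;\bZ|M_S)=i(\bX_S;O|\bZ,M_S).
\]
This is (\ref{chain}). Finally, (\ref{spec}) follows from (\ref{pos}) and (\ref{rel})--(\ref{chain}) by the union bound.
\end{proof}

In a degraded channel every $S$ has the Markov property. If the exponential strong converse fails at $R$, there are codes of rates at least $R$ and unbounded lengths with $1-P_e-\cL/2\ge e^{-o(n)}$. For these codes and every fixed $\gamma>0$, (\ref{spec}) shows that
\begin{equation}\label{subst}
\{j_S\ge n(R_S-3\gamma)\text{ for all }S\}\quad\text{is substantial.}
\end{equation}

\subsection{Achievability analysis}

The direct part uses the known resolvability construction \cite{Steinberg}, \cite{YA}, \cite{Frey}, \cite{AK}. We include the $K$-user argument for completeness. Fix a finite $U$, inputs that are independent given $U$, and a time-sharing sequence whose type tends to $p_U$. For each of its $\lceil e^{nR_k}\rceil$ messages, user $k$ draws $\lceil e^{nR'_k}\rceil$ independent codewords from $p_{X_k|U}$. It sends one of them, chosen uniformly.

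\medskip\noindent\textbf{Lemma 2:} For this random code the following hold.
\begin{enumerate}
\item[(i)] If $R_S+R'_S<I(X_S;Y|X_{S^c},U)$ for all nonempty $S$, then $E[P_e]\to0$.
\item[(ii)] If $R'_S>I(X_S;Z|U)$ for all nonempty $S$, then $E[\cL]\to0$.
\item[(iii)] Put $f(S)=I(X_S;Y|X_{S^c},U)-I(X_S;Z|U)$. Suppose that $f(S)>0$ for all nonempty $S$, or that the channel is discrete and degraded. Then every $R\ge0$ with $R_S\le f(S)$ for all $S$ belongs to $\cR(0,0)$.
\end{enumerate}

\begin{proof}
Part (i) is the coding theorem for the multiple access channel.

For (ii), fix the messages and let $p(\mathbf z)$ be the output density for memoryless inputs. The output density of the code, divided by $p(\mathbf z)$, is the average of $e^{i(\mathbf x;\mathbf z)}$ over all tuples $\mathbf x$ of codewords assigned to these messages. Keep only the terms with $i(\mathbf x_S;\mathbf z)\le n(I(X_S;Z|U)+\zeta)$ for all $S$, where $\zeta>0$ is small. The expected mass of the other terms vanishes by the law of large numbers.

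Fix $\mathbf z$, and consider two truncated terms whose indices agree exactly on $S$. They are independent if $S=\emptyset$. Otherwise they are independent given the shared codewords, so their product has mean at most $e^{n(I(X_S;Z|U)+\zeta)}$. Such pairs form a fraction at most $e^{-nR'_S}$ of all pairs. Hence the variance of the truncated average vanishes uniformly in $\mathbf z$. The expected variational distance between the output law and $p$ therefore vanishes, and the triangle inequality gives (ii).

In the Gaussian case we use inputs of variance slightly below $P_k$ and replace codewords that violate the constraint by zero. This changes $E[P_e]$ and $E[\cL]$ by $o(1)$.

For (iii), first let $f>0$. By closedness we may assume $R_S<f(S)$ for all nonempty $S$. For small $\zeta>0$,
\[
I(X_S;Z|U)+\zeta|S|\le I(X_S;Y|X_{S^c},U)-R_S-\zeta|S|.
\]
The left side is supermodular in $S$, the right side is submodular, and both vanish at $\emptyset$. By the sandwich theorem of Frank \cite{Frank}, an additive set function $R'_S$ lies between any two such functions. Now (i) and (ii) apply.

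In a degraded channel, $f(S)=I(X_S;Y,X_{S^c}|Z,U)\ge0$. Suppose that the channel is discrete and $f(S)=0$ for some nonempty $S$. Then $R_S=0$ and $I(X_S;X_{S^c}|Z,U)=0$. Adjoining $X_S$ to $U$ therefore leaves $f$ unchanged on the subsets of $S^c$. The users in $S$ then send fixed sequences and can be removed. Repeating this step leads to the case $f>0$.
\end{proof}

In a degraded channel, the tuple $R_k=I(X_k;Y|Z,U,X_1,\dots,X_{k-1})$ satisfies $R_S\le f(S)$ by the chain rule, and its sum is $I(X;Y|Z,U)$. If the main channel is invertible, then $f(S)=H(X_S|Z,U)$ for proper $S$. For Gaussian inputs, $f=F>0$. Thus Lemma 2 gives all the achievability claims for $\eps+\delta<1$, and the lower bound in Theorem 2(b).

\subsection{Discrete channels}

The next proof combines a change of measure, as in \cite{TW}, with a variational form of wringing \cite{Dueck}, \cite{Ahlswede}.

\medskip\noindent\textbf{Lemma 3:} Let independent inputs $\bX_1,\dots,\bX_K$ be applied to a degraded discrete channel, and let $r_S\in[-\infty,\infty)$. Suppose that $\{j_S\ge nr_S\text{ for all }S\}$ is substantial. Then some law as in Theorem 1 satisfies $r_S\le H(X_S|Z,U)$ for all $S$ and $r_\cK\le I(X;Y|Z,U)$.

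\begin{proof}
Let $p$ be the law of $(\bX,\bY,\bZ)$ and let $\cG$ be the event. Fix $\theta>0$. Among the laws $q$ supported on $\cG$, choose one that minimizes $T(q_\bX)+\theta D(q\|p)$. Comparison with $p(\cdot|\cG)$ gives $D(q\|p)=o(n)$.

Let $X(t),Y(t),Z(t)$ be the letters at time $t$, and condition $q$ on $X(t)$. On average the divergence rises by $H(X(t))\le\log|\mathcal X|$. The total correlation becomes
\[
\sum_kH(\bX_k|X(t))-H(\bX|X(t))\le T(q_\bX)-T(q_{X(t)}).
\]
The conditioned laws are still supported on $\cG$, so minimality gives $T(q_{X(t)})\le\theta\log|\mathcal X|$ for every $t$.

For a single-letter law $\pi(x,y,z)$ that vanishes wherever $w$ does, put $\Delta(\pi)=D(\pi\|\pi_{X_1}\cdots\pi_{X_K}w)$. Let $\pi_t$ be the marginal of $q$ at time $t$. Since the channel is memoryless,
\begin{equation}\label{defect}
\sum_t\Delta(\pi_t)\le\sum_tT(q_{X(t)})+D(q\|p)\le n\theta\log|\mathcal X|+o(n).
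\end{equation}

We have $j_S\le-\log p(\bX_S|\bZ)$. By degradedness, $j_\cK=\log w^n(\bY|\bX,\bZ)-\log p(\bY|\bZ)$. Taking expectations under $q$ gives
\begin{align*}
nr_S&\le H_q(\bX_S|\bZ)+D(q\|p)\le\sum_tH_{\pi_t}(X_S|Z)+o(n),\\
nr_\cK&\le\sum_t\big(H_{\pi_t}(Y|Z)+E_{\pi_t}\log w(Y|X,Z)\big)+o(n).
\end{align*}

Collect the functions of $\pi$ that occur in these sums, together with $\Delta(\pi)$, into one vector. It depends continuously on $\pi$, so the convex hull of its range is compact. Average over $t$, let $n\to\infty$, and then let $\theta\to0$. By (\ref{defect}) we obtain a point of the hull whose $\Delta$-coordinate is zero and whose other coordinates dominate the corresponding $r_S$. This point is a finite mixture of laws with $\Delta=0$, that is, of independent inputs passed through $w$. The mixing variable is the required $U$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Suppose that the exponential strong converse fails at $R$. Apply Lemma 3 to (\ref{subst}) and let $\gamma\to0$. The same compactness gives $R\in\cR_D$. Since $\cR_D$ is closed, it follows that $\cR(\eps,\delta)\subseteq\cR_D$ for $\eps+\delta<1$. Degradedness gives $I(X;Y|Z)=I(X;Y)-I(X;Z)$, and Section III-C supplies the direct statements.
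\end{proof}

\subsection{Gaussian channels}

Put $\rho=\sum_k\sqrt{P_k}$. Fix a nonempty $S$ and define
\begin{gather*}
\bW_1=\sum_{k\in S}\bX_k,\qquad \bW_2=\sum_{k\notin S}\bX_k,\qquad a=P_S,\qquad b=P_{S^c},\\
\bA=\bW_1+\bN_1,\qquad \bB=\bW_2+\bN,\qquad \bZ=\bW_1+\bW_2+\bN,\\
\alpha=1+a,\qquad\beta=\sigma^2+b,\qquad\omega=\sigma^2+a+b .
\end{gather*}
Then $F(S)=\frac12\log(\alpha\beta/\omega)$, and for independent inputs
\begin{equation}\label{jS}
j_S=\log p_{\bN_1}(\bN_1)-\log p_\bA(\bA)-\log p_\bB(\bB)+\log p_\bZ(\bZ).
\end{equation}
The first step shows that these terms are nearly determined by the inputs.

\medskip\noindent\textbf{Lemma 4:} Let $\bG$ be white Gaussian of variance $s\in\{1,\sigma^2\}$. Let $p$ be the density of $\boldsymbol\Gamma+\bG$, where $\boldsymbol\Gamma$ is independent of $\bG$ and $|\boldsymbol\Gamma|\le\rho\sqrt n$. Let $|\mathbf v|\le\rho\sqrt n$ and $\gamma>0$. For large $n$, the variable $\log p(\mathbf v+\bG)$ is within $n\gamma$ of its mean with probability at least $1-e^{-cn}$, uniformly in $p$ and $\mathbf v$.

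\begin{proof}
The gradient of $\mathbf g\mapsto\log p(\mathbf v+\mathbf g)+|\mathbf g|^2/(2s)$ is $(E[\boldsymbol\Gamma\,|\,\boldsymbol\Gamma+\bG=\mathbf v+\mathbf g]-\mathbf v)/s$. Its norm is at most $2\rho\sqrt n$. Apply Gaussian concentration for Lipschitz functions \cite{BGL} to this function, and the Chernoff bound to $|\bG|^2$.
\end{proof}

Call a pair of random variables $(\Gamma,\Gamma')$ \emph{$\tau$-decorrelated} if
\[
\big|E\langle\Phi(\Gamma),\Psi(\Gamma')\rangle-\langle E\Phi(\Gamma),E\Psi(\Gamma')\rangle\big|\le\tau
\]
for all measurable maps $\Phi,\Psi$ into the unit ball of a separable real Hilbert space. This property can be tested with single bits:
\begin{equation}\label{groth}
I(f(\Gamma);g(\Gamma'))\le4\theta\ \text{ for all $\{\pm1\}$-valued }f,g\quad\Longrightarrow\quad(\Gamma,\Gamma')\text{ is $6\sqrt\theta$-decorrelated}.
\end{equation}
Indeed, Pinsker's inequality gives $|\operatorname{Cov}(f,g)|\le\sqrt{8\theta}$. Grothendieck's inequality \cite{Pisier} states that, for a real matrix $(m_{uv})$ and vectors in a Hilbert unit ball,
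\[
\Big|\sum m_{uv}\langle\phi_u,\psi_v\rangle\Big|\le2\max_{f_u,g_v=\pm1}\Big|\sum m_{uv}f_ug_v\Big| .
\]
Applied to the signed measure $p_{\Gamma\Gamma'}-p_\Gamma p_{\Gamma'}$, it proves (\ref{groth}) for simple $\Phi,\Psi$. The general case follows by approximation.

\medskip\noindent\textbf{Lemma 5:} Let $p$ be a product law of $(\bX_1,\dots,\bX_K)$, let $p(\cG)=e^{-d}$, and let $0<\theta\le1$. There is a law $q$ with $q(\cG)=1$ and $D(q\|p)\le3d/\theta^2+1$ under which $(\bX_S,\bX_{S^c})$ and all pairs $(\bX_k,\bX_l)$, $k\ne l$, are $6\sqrt\theta$-decorrelated.

\begin{proof}
For laws with $q(\cG)=1$ define
\[
\Omega(q)=I_q(\bX_S;\bX_{S^c})+\theta T(q)+\theta^2D(q\|p).
\]
The mutual information and $T(q)$ are both at most $D(q\|p)$, so $\Omega(p(\cdot|\cG))\le3d$. Choose $q$ within $\theta^2$ of the infimum. It satisfies the divergence bound.

Let $J=(f,g)$ be a pair of binary functions of $\bX$, and condition $q$ on $J$. On average, the three quantities in $\Omega$ change by
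\[
H(J)-I(\bX_S;J)-I(\bX_{S^c};J),\qquad H(J)-\sum_kI(\bX_k;J),\qquad H(J),
\]
respectively. Each change is at most $\log4$. By the choice of $q$, the average change of $\Omega$ is at least $-\theta^2$.

If $f=f(\bX_S)$ and $g=g(\bX_{S^c})$, the first change is at most $-I(f;g)$. Hence
\[
I(f;g)\le(\theta+\theta^2)\log4+\theta^2\le4\theta .
\]
If $f=f(\bX_k)$ and $g=g(\bX_l)$, the first change is nonpositive, whichever sides contain $k$ and $l$. The second is at most $-I(f;g)$. Hence $\theta I(f;g)\le\theta^2(1+\log4)$, and again $I(f;g)\le4\theta$. In both cases (\ref{groth}) applies.
\end{proof}

Write $D_s(\mathbf O)$ for the divergence of the law of $\mathbf O$ from $\mathcal N(0,sI)$. The next lemma is the entropy inequality behind Theorem 2(a). Its proof uses the score projection of Stam and Blachman \cite{Stam}, \cite{Blachman}. Here $\bA$ and $\bB$ share the noise $\bN_1$, and we control the resulting cross term by maximal correlation. That tool was used for Fisher information in another setting in \cite{Courtade}.

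\medskip\noindent\textbf{Lemma 6:} Let $(\bW_1,\bW_2)$ be any $\tau$-decorrelated pair of zero-mean vectors that is independent of the noises. Suppose that $|\bW_1|,|\bW_2|\le2\rho\sqrt n$ and $I(\bW_1;\bW_2)\le\kappa n$ with $\kappa\le1$. If (\ref{cond}) holds, then
\[
D_\omega(\bZ)\le D_\alpha(\bA)+D_\beta(\bB)+c\,(\tau+\sqrt\kappa)\,n,
\]
where $c$ depends only on the channel.

\begin{proof}
Let $\bG_1,\bG_2$ be fresh independent white Gaussian vectors of variances $a,b$. For $t\ge0$ put
\[
\bW_{l,t}=e^{-t}\bW_l+\sqrt{1-e^{-2t}}\,\bG_l\qquad(l=1,2),
\]
and form $\bA_t,\bB_t,\bZ_t$ from these vectors and the original noises. Their laws follow the Ornstein--Uhlenbeck flows with stationary variances $\alpha,\beta,\omega$. For such a flow $\mathbf O_t$, with stationary variance $s$ and density $p_t$, de Bruijn's identity \cite{BGL} reads
\begin{equation}\label{deb}
sD_s(\mathbf O_0)=\|u_O\|^2,\qquad u_O=\mathbf O_t+s\nabla\log p_t(\mathbf O_t),\qquad\|u\|^2:=\int_0^\infty E|u|^2\,dt .
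\end{equation}

\emph{Projection.} Define
\[
\xi_1=\bA_t-\alpha\bN_1,\qquad \xi_2=\bB_t-(\beta/\sigma^2)\bN,\qquad\text{so that}\quad \xi_1+\xi_2=\bZ_t-a\bN_1-(\beta/\sigma^2)\bN .
\]
If $\mathbf O$ has density $p$ and an independent white Gaussian summand $\bG$ of variance $s$, then $E[\bG|\mathbf O]=-s\nabla\log p(\mathbf O)$. Since $\omega=a+\beta$, this gives
\[
u_A=E[\xi_1|\bA_t],\qquad u_B=E[\xi_2|\bB_t],\qquad u_Z=E[\xi_1+\xi_2|\bZ_t].
\]
Let $\tilde u_A=E[\xi_1|\bA_t,\bW_2]$ and $\tilde u_B=E[\xi_2|\bB_t,\bW_1]$. Further conditioning on $(\bG_2,\bN_2)$ does not change $\tilde u_A$, and further conditioning on $\bG_1$ does not change $\tilde u_B$. In each case the enlarged conditioning determines $\bZ_t$. Therefore $u_Z=E[\tilde u_A+\tilde u_B|\bZ_t]$.

Apply (\ref{deb}) conditionally on $\bW_2$ and subtract the unconditional identity. Since $u_A=E[\tilde u_A|\bA_t]$, we get
\[
\|\tilde u_A-u_A\|^2=\alpha I(\bA;\bW_2)\le\alpha\kappa n .
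\]
In the same way $\|\tilde u_B-u_B\|^2\le\beta\kappa n$. Hence
\begin{equation}\label{proj}
\|u_Z\|\le\|u_A+u_B\|+c\sqrt{\kappa n}.
\end{equation}

\emph{Cross term.} The vector $\bA_t$ is $e^{-t}\bW_1$ plus white noise of variance $\alpha-ae^{-2t}\ge1$. Thus
\[
u_A=\frac{e^{-t}}{\alpha-ae^{-2t}}\big(\alpha E[\bW_1|\bA_t]-ae^{-t}\bA_t\big),
\]
and $u_B$ has the same form with $(\beta,b,\bW_2,\bB_t)$. Fix $t$ and the value $\mathbf w$ of $\bW_1$. Then $u_A$ is an element $\Phi_t(\mathbf w)$ of the Hilbert space of square-integrable $\mathbb R^n$-valued functions of $(\bG_1,\bG_2,\bN_1,\bN_2)$. Define $\Psi_t$ from $u_B$ and $\bW_2$ in the same way. By the last display, both have norm at most $ce^{-t}\sqrt n$. Decorrelation gives
\[
E\langle u_A,u_B\rangle\le\langle E\Phi_t(\bW_1),E\Psi_t(\bW_2)\rangle+c\tau ne^{-2t}.
\]

The two elements on the right are functions of $(\bG_1,\bN_1)$ and $(\bG_2,\bN)$, respectively. They have zero mean because $E\bW_1=E\bW_2=0$. The maximal correlation of jointly Gaussian vectors equals their largest canonical correlation (Gebelein's theorem \cite{Gebelein} and its tensorization), which here is $1/\sigma$. By Jensen's inequality, the inner product is therefore at most $\sigma^{-1}(E|u_A|^2E|u_B|^2)^{1/2}$. Integrating in $t$,
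\[
\|u_A+u_B\|^2\le\|u_A\|^2+\|u_B\|^2+\frac2\sigma\|u_A\|\|u_B\|+c\tau n\le\frac\omega\alpha\|u_A\|^2+\frac\omega\beta\|u_B\|^2+c\tau n .
\]
The last step uses $(\omega/\alpha-1)(\omega/\beta-1)\ge\sigma^{-2}$, which is exactly (\ref{cond}). Now square (\ref{proj}), use $\|u_A\|,\|u_B\|\le c\sqrt n$, and apply (\ref{deb}).
\end{proof}

\noindent\textbf{Lemma 7:} Let the inputs be independent and satisfy the power constraints.
\begin{enumerate}
\item[(i)] Suppose that $S=\cK$ or that (\ref{cond}) holds. If $\{j_S\ge nr\}$ is substantial, then $r\le F(S)$.
\item[(ii)] For any nonempty $S$, if $\{i(\bX_S;\bY|\bX_{S^c})\ge nr\}$ is substantial, then $r\le C(P_S)$.
\end{enumerate}

\begin{proof}
Fix $\gamma,\theta\in(0,1)$, put $\tau=6\sqrt\theta$, and let $p$ be the input law. For (i), equation (\ref{jS}) and Lemma 4 show that the set
\[
\cG=\{\mathbf x:\ E[j_S|\bX=\mathbf x]\ge n(r-\gamma)\}
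\]
is substantial. Lemma 5 gives a law $q$ on $\cG$ with $D(q\|p)=o(n)$. Send inputs of law $q$ through the channel. For each $\mathbf O\in\{\bA,\bB,\bZ\}$,
\[
E_q[-\log p_{\mathbf O}(\mathbf O)]=h_q(\mathbf O)+D(q_{\mathbf O}\|p_{\mathbf O})=h_q(\mathbf O)+o(n).
\]
Hence $n(r-\gamma)\le h_q(\bA)+h_q(\bB)-h_q(\bZ)-h(\bN_1)+o(n)$.

Center $\bW_1$ and $\bW_2$ under $q$, which changes no entropy. The power constraints and decorrelation give
\begin{equation}\label{mom}
E|\bW_1|^2\le n(a+\tau\rho^2),\qquad E|\bW_2|^2\le n(b+\tau\rho^2),\qquad|E\langle\bW_1,\bW_2\rangle|\le n\tau\rho^2 .
\end{equation}
Use $h(\mathbf O)=\frac n2\log(2\pi s)+E|\mathbf O|^2/(2s)-D_s(\mathbf O)$ for the three outputs. We obtain
\begin{align*}
h_q(\bA)+h_q(\bB)-h_q(\bZ)-h(\bN_1)={}&nF(S)+\big[D_\omega(\bZ)-D_\alpha(\bA)-D_\beta(\bB)\big]-\frac{E\langle\bW_1,\bW_2\rangle}{\omega}\\
&+\frac{E|\bW_1|^2-na}{2}\Big(\frac1\alpha-\frac1\omega\Big)+\frac{E|\bW_2|^2-nb}{2}\Big(\frac1\beta-\frac1\omega\Big).
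\end{align*}
Since $\alpha,\beta\le\omega$, the three moment terms add up to at most $c\tau n$ by (\ref{mom}). If (\ref{cond}) holds, Lemma 6 bounds the bracket by $c\tau n+o(n)$, because $I_q(\bW_1;\bW_2)\le D(q\|p)$. If $S=\cK$, then $\bZ=\bA+\bN_2$, and the bracket is nonpositive by data processing. Let $n\to\infty$ and then $\gamma,\theta\to0$ to obtain (i).

For (ii), apply the same argument to the first two terms of (\ref{jS}). It gives
\[
n(r-\gamma)\le h_q(\bA)-h(\bN_1)+o(n)\le nC(a+\tau\rho^2)+o(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2(a)]
Suppose that the exponential strong converse fails at $R$. By (\ref{subst}) and Lemma 7, $R_S\le F(S)$ for $S=\cK$ and for every $S$ that satisfies (\ref{cond}). If instead $a\ge\sigma^2-1$, then $(1+a)(\sigma^2+b)\ge(1+a+b)\sigma^2$. This says that $F(S)\ge F(\cK)$, so $R_S\le R_\cK\le F(S)$. Thus $R\in\cR_G$. Together with Section III-C, this gives $\cR(\eps,\delta)=\cR_G$ for $\eps+\delta<1$.

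Finally, let $\min_kP_k\ge1+1/P$ and $a<\sigma^2-1$. Then
\[
\frac{\sigma^2}{1+a}\cdot a\cdot\frac{b+\sigma^2-1}{b+\sigma^2}\ge a\,\frac{P}{1+P}\ge1,
\]
which is (\ref{cond}).
\end{proof}

The case $S=\cK$ needed no condition on the powers. It proves the exponential statement in Theorem 2(b), and equality on the left for $\eps+\delta<1$. The bound $C_\Sigma\le C(P)$ follows from (\ref{rel}) and Lemma 7(ii).

The same lemmas cover a family of nondegraded channels with a helping interferer. The rate below was shown to be achievable, under weak secrecy, in \cite{Tang}.

\medskip\noindent\textbf{Corollary:} Let $Y=X_1+\sqrt g\,X_2+N_1$ and $Z=\sqrt h\,X_1+X_2+N'$, with unit Gaussian noises and per-codeword powers $P_1,P_2>0$. Let user 2 have no message. Suppose that $0<h<1$, $g\ge1+P_1$ and $P_1(P_2+1-h)\ge h(1+P_1)(1+P_2)$. For $\eps+\delta<1$, the largest $(\eps,\delta)$-achievable rate is $C(P_1)-C(hP_1/(1+P_2))$.

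\begin{proof}
Divide $Z$ by $\sqrt h$ and couple the noises so that $N'/\sqrt h=N_1+N_2$. Then $S=\{1\}$ has the Markov property of Lemma 1. Moreover, $j_S$ is given by (\ref{jS}) with $\sigma^2=1/h$, $\bW_2=\bX_2/\sqrt h$ and $b=P_2/h$. The last hypothesis is (\ref{cond}), so (\ref{spec}) and Lemma 7 give the converse. For Gaussian inputs, $f(\{1\})$ and $f(\{2\})$ are positive, and $f(\cK)-f(\{1\})=C(gP_2/(1+P_1))-C(P_2)\ge0$. Lemma 2(iii) gives achievability.
\end{proof}

\subsection{Analysis beyond the line $\eps+\delta=1$}

In the schemes of this subsection, each user decides privately whether to send its message. The decisions are independent of $M$. By joint convexity of $V$, the leakage is at most the average of the leakages given the decisions.

\emph{Scheme A.} Suppose that (\ref{second}) holds, and take any reliable multiple access code. Each user sends its codeword with probability $\lambda=(1-\eps)^{1/K}$ and a fixed sequence otherwise. Then $P_e\le\eps+o(1)$ and $\cL/2\le1-(1-\lambda)^K\le\delta$. So the whole capacity region without secrecy is achievable.

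\emph{Scheme B.} Suppose that $\eps+\delta\ge1$. With probability $1-\eps$, user 1 sends its message without protection. Otherwise it sends memoryless jamming noise, and the other users' codes are chosen to be secure under this noise. If all messages are decodable when user 1 is active, then $P_e\le\eps+o(1)$ and $\cL/2\le1-\eps+o(1)\le\delta+o(1)$.

In the Gaussian channel we apply Lemma 2(i) to all users and Lemma 2(ii) to users $2,\dots,K$. Up to arbitrarily small margins, the rates are $R_1=C(P_1)$, $R_1'=0$ and
\[
R_k+R'_k=I(X_k;Y|X_2,\dots,X_{k-1}),\qquad R'_k=I(X_k;Z|X_2,\dots,X_{k-1})\qquad(k\ge2).
\]
The sum rate is $C(P)-C(P/\sigma^2)+C(P_1/\sigma^2)$. Hence the left inequality of Theorem 2(b) is strict when $\eps+\delta\ge1$.

The two remaining converses rest on the following observation.

\medskip\noindent\textbf{Lemma 8:} Consider codes with $\limsup P_e\le\eps$ and $\limsup\cL/2\le\delta$, and define $\cH$ with $\gamma=\gamma_n$, where $n\gamma_n\to\infty$. Suppose that independent events $\cE_1,\dots,\cE_K$ satisfy $\Pr\{\cD\setminus\cE_k\}\to0$ and $\Pr\{\cH\cap\cE_k\}\to0$ for each $k$. Then (\ref{second}) holds.

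\begin{proof}
Along a subsequence, $\Pr\{\cE_k\}\to\lambda_k$ for each $k$. Then $1-\eps\le\prod_k\lambda_k$, and (\ref{sec}) gives $1-\delta\le\prod_k(1-\lambda_k)$. Take $K$-th roots, bound each geometric mean by the arithmetic mean, and add.
\end{proof}

\begin{proof}[Proof of Theorem 3]
The first case is part of Theorem 1. The probability of decoding $M_k$ correctly is at most $|\mathcal X_k|^n/|\cM_k|$, so $R_k\le b_k$ always. With Scheme A this proves the third case.

In the second case, apply Scheme B. User 1 sends its message uncoded when active, and its jamming law and the input law of user 2 are those attaining $H_2$. This achieves $[0,b_1]\times[0,H_2]$. The other rectangle is symmetric.

Conversely, let $R$ be achievable with $R_k>H_k$ for both $k$. Fix $\gamma>0$ with $4\gamma<R_k-H_k$ for both $k$, and let
\[
\cE_k=\{i(M_k;\bX_k)\ge\log|\cM_k|-n\gamma\}.
\]
These events are independent, and $\Pr\{\cD\setminus\cE_k\}\to0$ by (\ref{rel}). On $\cH\cap\cE_k$, equations (\ref{pos}) and (\ref{chain}) give $j_{\{k\}}\ge n(R_k-4\gamma)$, apart from an event of vanishing probability. By Lemma 3 this event is not substantial, so $\Pr\{\cH\cap\cE_k\}\to0$. Lemma 8 now places $(\eps,\delta)$ in the third case.
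\end{proof}

\begin{proof}[End of the proof of Theorem 2(b)]
Scheme A shows that (\ref{second}) implies $C_\Sigma=C(P)$. Conversely, let $C_\Sigma(\eps,\delta)=C(P)$. The region is compact, so some sequence of codes attains this sum rate. We construct the events of Lemma 8. An inequality is said to hold \emph{asymptotically} on an event if, for every $\gamma>0$, the probability that the event occurs and the inequality is violated by more than $n\gamma$ tends to zero.

Fix $k$ and use the notation of Section III-E with $S=\{k\}$. Put
\[
s_k=i(\bX_k;\bA),\qquad r_k=i(\bX_k;\bA|M_k),\qquad\mu_k=C(P)-C(P-P_k)>0 .
\]

\emph{Step 1: a decoded user has almost no randomization.} On $\cD$, equations (\ref{rel}), (\ref{pos}) and Lemma 7(ii) give asymptotically
\[
nC(P)\le i(M;\bY)\le i(M;\bY)+i(\bX;\bY|M)=i(\bX;\bY)\le nC(P).
\]
The chain rule and the independence of the users give
\begin{align*}
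i(\bX;\bY|M)&=r_k+i(\bX_{S^c};\bY|M),\\
i(\bX;\bY)&=s_k+i(\bX_{S^c};\bY|\bX_k)-i(\bX_{S^c};\bX_k|\bY).
\end{align*}
Using (\ref{pos}) and Lemma 7(ii) again, we get $r_k\le0$ and $s_k\ge n\mu_k$ asymptotically on $\cD$.

Let $\bar r_k,\bar s_k$ be the conditional means given $(M_k,\bX_k)$. By Lemma 4 they obey the same asymptotic inequalities. Hence, if $\gamma_n\to0$ slowly enough, the events
\[
\cE_k=\{\bar r_k\le n\gamma_n,\ \bar s_k\ge n\mu_k/2\}
\]
satisfy $\Pr\{\cD\setminus\cE_k\}\to0$, and $n\gamma_n\to\infty$. These events are independent.

\emph{Step 2: such a user cannot be hidden.} Suppose that $\Pr\{\cH\cap\cE_k\}$ stays bounded away from zero along a subsequence. By (\ref{chain}), (\ref{pos}) and Lemma 4,
\[
i(\bX_k;\bZ)\le i(M_k;\bZ)+r_k\le0
\]
asymptotically on $\cH\cap\cE_k$. Note that $\bar s_k$ depends only on $\bX_k$. By Lemma 4 there is a set $\cG$ of inputs, with probability bounded away from zero, on which $\bar s_k\ge n\mu_k/2$ and $E[i(\bX_k;\bZ)|\bX]\le o(n)$ uniformly.

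Let $p$ be the input law. For $q_0=p(\cdot|\cG)$, with outputs generated by the channel,
\[
I_{q_0}(\bX_k;\bZ)=h_{q_0}(\bZ)-h_{q_0}(\bB)+I_{q_0}(\bX_k;\bB)\le E_{q_0}[i(\bX_k;\bZ)]+2D(q_0\|p)\le o(n).
\]
Fix $\theta\in(0,1)$. Among the laws with $q(\cG)=1$, choose $q$ within $\theta$ of the infimum of
\[
I_q(\bX_k;\bX_{S^c})+I_q(\bX_k;\bZ)+\theta D(q\|p).
\]
Comparison with $q_0$ gives $D(q\|p)=o(n)$. Conditioning on a binary function $f(\bX_k)$ lowers the first two terms on average by $I(f;\bX_{S^c})+I(f;\bZ)$, and raises the third by at most $\theta\log2$. So this sum is at most $2\theta$. By (\ref{groth}), both $(\bX_k,\bW_2)$ and $(\bX_k,\bZ)$ are $6\sqrt\theta$-decorrelated under $q$.

Replacing $\bZ$ by zero when $|\bZ|>(\rho+2\sigma)\sqrt n$ changes $\tc(\bX_k,\bZ)$ by $o(n)$. Therefore, under $q$,
\[
\tc(\bX_k)=\tc(\bX_k,\bZ)-\tc(\bX_k,\bW_2)\le c\sqrt\theta\,n+o(n),
\]
where $c$ depends only on the channel. On the other hand,
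\[
n\mu_k/2\le E_q[\bar s_k]\le h_q(\bA)-h(\bN_1)+D(q\|p)\le\tfrac12\tc(\bX_k)+o(n).
\]
For small $\theta$ these two bounds contradict each other. Thus $\Pr\{\cH\cap\cE_k\}\to0$, and Lemma 8 gives (\ref{second}).
\end{proof}

\section{Conclusion}

For degraded discrete and scalar Gaussian MAC-WTs, tolerating error and leakage with $\eps+\delta<1$ does not increase the sum capacity. Under the conditions of Theorems 1 and 2(a), it does not enlarge the capacity region either. Beyond that line, the Gaussian channel and the two-user noiseless channel have a second threshold, given by (\ref{second}). Three questions are not settled here: the strong converse for arbitrary nondegraded channels, the whole region of degraded channels outside our conditions, and the value of the Gaussian sum capacity between the two thresholds.

\end{document}
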